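# The Price of Modality-Specific Features: Sharp Bounds and Minimax Rates for Crossmodal Knowledge Distillation

Claude

*Autonomous unpublished manuscript*

## Abstract

Crossmodal knowledge distillation (KD) trains a student on one modality under a teacher that sees another. To support their modality focusing hypothesis, Xue et al. (2023) bounded the training distillation loss of a linear binary student in terms of the distance $\eta$ between the Gram matrices of the two modalities and a conditioning parameter $\lambda$. They left open the generalization error, multiple classes, nonlinear features and the use of labels. In this paper, we sharpen their theorem and treat all four extensions. We first show that its exact worst-case value is $\frac18\min\{\lambda\eta^2,\eta,\lambda\}$, which is smaller than the published bound by a factor of at least $n\lambda^{7/2}$ for $n$ samples. We then determine the minimax excess test risk. For weights of norm at most $B$ and a teacher with KL error at most $\xi$, it is
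$$\min\Big\{\frac{B}{\sqrt n},\ \xi+\frac{B^2\sqrt{1+\eta}}{n}\Big\}$$
up to absolute constants. The upper bound does not depend on the dimensions or the number of classes. It rests on a new update that passes the true label through a coupling of the teacher's and the student's predictions. The usual KD objective can miss this rate by a polynomial factor, however its mixing weight and stopping time are chosen.

## 1 Introduction

Knowledge distillation trains a student on a mixture of true labels and a teacher's soft predictions (Hinton et al., 2015). The two models need not read the same input. In crossmodal KD, the teacher uses a modality that the student never observes (Gupta et al., 2016; Lopez-Paz et al., 2016), so part of what it predicts may be impossible to imitate.

Xue et al. (2023) observed that a more accurate crossmodal teacher can produce a worse student. Their modality focusing hypothesis (MFH) attributes successful transfer to the decisive features that both modalities contain. Their Theorem 1 supports this by bounding the student's training loss. It does not say how large that loss can really be, how well the student generalizes, or whether the usual objective makes the best use of the teacher. We answer these questions under the same Gram-matrix hypothesis, weakened to a one-sided inequality. Our contributions are as follows.

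- We find the exact worst-case value in their theorem, constant included. The upper bound extends to $K$ classes, nonlinear features and any weight on the labels (Theorem 1).
- We bound the test loss and classification error of the same gradient flow, stopped early. The Gram hypothesis need only hold with constant probability (Theorem 2).
- We propose *coupled KD*, whose excess risk grows only as the square root of the Gram mismatch (Theorem 3).
- We prove a matching lower bound for all learners (Theorem 4), and show that gradient flow with a fixed mixing weight does not attain it (Theorem 5).

## 2 Related Work

### 2.1 Unimodal KD

Phuong & Lampert (2019) analyze gradient flow for linear distillation. Menon et al. (2021) and Safaryan et al. (2023) explain KD as a reduction of variance paid for by teacher bias, and Zhou et al. (2021) manage this trade-off with per-example weights. The closest precursor of our algorithm is Dao et al. (2021), who add a tunable label-dependent correction to the KD loss and analyze the resulting biased SGD. We use a different correction, which needs no tuning and whose bias is bounded by the data processing inequality.

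The coupling itself is the classical maximal coupling, in the form used for speculative sampling (Leviathan et al., 2023). Wei et al. (2026) use it to route teacher supervision in on-policy distillation. We apply it to the true label in order to build a gradient estimate.

### 2.2 Crossmodal KD

Several analyses have followed Xue et al. (2023). Chen et al. (2024) relate transfer to the divergence on non-target classes. R. Xie et al. (2025) give a sufficient condition for a small distillation weight to help in an asymptotic Gaussian regression model. Tran et al. (2026) bound the student's risk by the teacher's risk, two alignment terms, and dimension-dependent sampling errors of order at least $n^{-1/2}$. A. Xie et al. (2026) show that an exact teacher with extra covariates reduces the asymptotic covariance of SGD in generalized linear models. Jo & Um (2026) compute the exact gain of a fixed mixing weight for squared loss and a linear solution map.

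These works use different models, and we do not claim to subsume them. To our knowledge, none determines the worst case in the theorem of Xue et al. or gives matching finite-sample bounds in terms of modality mismatch and teacher error.

### 2.3 Multimodal Data Relations

The modality Venn diagram (MVD) of Xue et al. writes $x^u=g^u(z^{su},z^0)$ for $u\in\{a,b\}$. Here $z^0$ is modality-general and $z^{su}$ is specific to modality $u$. The fractions of latent coordinates in $z^{sa},z^{sb},z^0$ are $\alpha,\beta,\gamma$. Gram-matrix comparisons also appear in representation alignment, where Insulla et al. (2025) use them to bound the error of linear stitching.

## 3 On the Efficacy of the Existing Bound

We first fix notation. There are $n$ samples $(x_i^a,x_i^b,y_i)$ with $K$ possible labels. Let $\phi^u=\phi^u(x^u)$ be a fixed, possibly nonlinear, finite-dimensional feature map for modality $u$. The matrix $\Phi^u$ has columns $\phi^u_i$, and $G^u=\Phi^{u\top}\Phi^u$ is its Gram matrix. We write $\|\cdot\|$ for Euclidean and operator norms, and $\sigma$ for the sigmoid. The teacher and the student predict
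$$p=\operatorname{softmax}(W\phi^a),\qquad q_V=\operatorname{softmax}(V\phi^b),$$
where $W$ is fixed and $\|W\|_F\le B$. For $\rho\in[0,1]$, the usual objective is
$$F_\rho(V)=\sum_{i=1}^n\ell_i(V),\qquad \ell(V)=-\rho\ln q_{V,y}+(1-\rho)\,\mathrm{KL}(p\,\|\,q_V).\tag{1}$$
Its gradient flow is $\dot V=-\nabla F_\rho(V)$. A binary classifier $\sigma(w^\top\phi)$ corresponds to the matrix with rows $\mp w^\top/2$, whose Frobenius norm is $\|w\|/\sqrt2$.

Xue et al. take $K=2$, $\rho=0$ and $\phi^u=(z^{su},z^0)$. Their proof normalizes the teacher's weight vector to unit norm, so $B^2=1/2$. They assume that the eigenvalues of both matrices $\Phi^u\Phi^{u\top}$ lie in $[1/\lambda,\lambda]$, and that with probability at least $1-\delta$,
$$\|G^a-G^b\|\le\eta:=(1-\gamma)\epsilon.\tag{2}$$
They conclude, with the same probability, that
$$F_0(V(\infty))\le n\,\psi\big(\lambda^{3/2}(\lambda^2+1)\eta\big),\qquad \psi(x)=\frac{x}{1-e^{-x}}-1-\ln\frac{x}{1-e^{-x}}.\tag{3}$$

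Consider the best-conditioned case $\lambda=\eta=1$. Then (3) allows a constant loss on every sample, whereas we will see that the total loss is at most $1/8$. Moreover, no bound on $F_0$ alone tells us whether the teacher was useful, because a student trained on labels might generalize equally well. This leads to our main question: *what is the best test risk achievable for a given modality mismatch?*

## 4 Proposed Approach

### 4.1 The One-Sided Modality Mismatch

Features that only the student has should not obstruct imitation. We therefore weaken (2) to
$$G^a\preceq G^b+\eta I.\tag{4}$$

**Theorem 1 (Training loss).** *Fix a sample, $K\ge2$, $\rho\in[0,1]$ and any initialization. If (4) holds, then with $m=\eta$,*
$$\lim_{t\to\infty}F_\rho(V(t))\le\Big(\sqrt{\rho\textstyle\sum_i(-\ln p_{i,y_i})}+\tfrac B2\sqrt m\Big)^2.\tag{5}$$
*If (2) holds and the nonzero eigenvalues of $G^a$ lie in $[1/\lambda,\lambda]$, then (5) holds with $m=\min\{\lambda\eta^2,\eta,\lambda\}$. In particular, under the hypotheses of (3), with probability at least $1-\delta$,*
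$$F_0(V(\infty))\le\tfrac18\min\{\lambda\eta^2,\eta,\lambda\}.\tag{6}$$
*Conversely, let $\lambda\ge1$, $\eta>0$, $n$ be even and $0\le d_0<n/2$. There is an instance satisfying those hypotheses, with $d_0$ general features and one specific feature per modality, on which $\inf F_0$ is at least $e^{-\lambda/n}$ times the right side of (6).*

Thus the right side of (6) is the exact supremum over all sample sizes and instances. It is smaller than (3) by a factor of at least $n\lambda^{7/2}$ for all parameter values.

For generalization we use the following assumption.

**Assumption A.** The samples are i.i.d., $\|\phi^a\|,\|\phi^b\|\le1$ almost surely, and (4) holds with probability at least $1-\delta>0$.

No conditioning is assumed. Let $L(q)=\mathbb E[-\ln q_y]$ be the test cross entropy, and let $R_\rho(V)=\mathbb E\,\ell(V)$ be the test version of (1). Put
$$\omega=\frac{B^2}{n},\qquad \Delta=\frac{\omega(\sqrt\eta+4)^2}{1-\delta}.$$

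**Theorem 2 (Generalization of the usual objective).** *Under Assumption A, for every $K$ and $\rho$, the gradient flow started at $0$ and stopped at time $1$ satisfies*
$$\mathbb E\,R_\rho(V(1))\le4\big(\rho L(p)+\Delta\big).$$
*Its expected classification error is at most $36(L(p)+\Delta)$.*

### 4.2 Coupled Distillation

To compare KD with supervised learning, we measure a predictor against the best student in $\mathcal B=\{V:\|V\|_F\le B\}$:
$$\mathcal E(q)=L(q)-\min_{V\in\mathcal B}L(q_V).$$
Let $\pi$ be the conditional law of $y$ given $(x^a,x^b)$. Define the *teacher error* $\xi$ and its student counterparts by
$$\xi=\mathbb E\,\mathrm{KL}(\pi\|p),\qquad D(V)=\mathbb E\,\mathrm{KL}(\pi\|q_V),\qquad D_*=\min_{\mathcal B}D.$$
Then $\mathcal E(q_V)=D(V)-D_*$.

Given predictions $p,q$ and a label $y$, define
$$\rho_k=\Big(1-\frac{q_k}{p_k}\Big)_+,\qquad r=\frac{(q-p)_+}{\|(q-p)_+\|_1},\qquad g(p,q,y)=\rho_y\,(r-e_y),\tag{7}$$
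where $e_y$ is the one-hot vector of $y$. If $p=q$, let $r$ be any distribution, so that $g=0$. The label receives weight only to the extent that the student gives it less probability than the teacher does. If $y\sim p$, the mean of $g$ is the ordinary distillation gradient $q-p$. If the teacher is wrong, the true label corrects the update.

**Coupled KD.** Start from $V_1=0$. For $i=1,\dots,n$, compute $g_i=g(p_i,q_{V_i}(x_i^b),y_i)$ and $S_i=\sum_{j\le i}\|g_j\|^2$, and set
$$V_{i+1}=\operatorname{Proj}_{\mathcal B}\Big(V_i-\frac{\sqrt2B}{\sqrt{S_i}}\,g_i\phi_i^{b\top}\Big).\tag{8}$$
Make no update while $S_i=0$. Return $\bar V=\frac1n\sum_{i=1}^nV_i$.

The step size is the scalar form of AdaGrad (Duchi et al., 2011). The method makes one pass over the data and needs to know only $B$.

**Theorem 3 (Excess risk of coupled KD).** *Let the samples be i.i.d. with $\|\phi^b\|\le1$. For any fixed teacher with positive probabilities, including nonlinear and multimodal teachers,*
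$$\mathbb E\,\mathcal E(q_{\bar V})\le2\xi+24\sqrt{\omega\xi}+16\sqrt{\omega D_*}+64\omega.\tag{9}$$
*For the teacher of Section 3, under Assumption A,*
$$\mathbb E\,\mathcal E(q_{\bar V})\le12\,\xi+\frac{8B^2(\sqrt\eta+17)}{n\sqrt{1-\delta}}.\tag{10}$$

### 4.3 Implications

**The role of $\gamma$.** In (2), the dependence on $\gamma$ is assumed. For bounded features it can be derived. Suppose $\phi^u=(z^{su},z^0)$ and each of the $d$ latent coordinates is at most $d^{-1/2}$ in absolute value. Then $G^a-G^b$ is dominated by the Gram matrix of $z^{sa}$, whose trace is at most $\alpha n$. So Assumption A holds with $\eta=\alpha n$ and $\delta=0$, and (10) becomes
$$O\big(\xi+B^2\sqrt{\alpha/n}+B^2/n\big),\qquad\alpha\le1-\gamma.$$

**The two kinds of specific features.** Teacher-specific features enter through $\eta$ and act as variance. Student-specific features enter as bias, because
$$\xi=\big[L(p)-H(y\mid x^a)\big]+I(y;x^b\mid x^a).$$
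Of two teachers with the same test loss and norm bound, the one with smaller $\eta$ has the better guarantee. This is a quantitative form of MFH.

**Nonlinear generators.** Suppose (4) is known for the latent vectors $z^u=(z^{su},z^0)$. If $\phi^a=Az^a$ and $z^b=C\phi^b$ with $\|A\|,\|C\|\le1$, then passing to the features decreases $G^a$ and increases $G^b$, so (4) is preserved. The generators may therefore be nonlinear, provided the encoders undo them up to such linear maps.

## 5 Optimality Results

Let $\mathcal M(B,\eta,\xi)$ be the set of instances, with any dimensions and any $K$, that satisfy Assumption A with $\delta=1/2$ and have teacher error at most $\xi$. A learner receives $W$, the feature maps, and the $n$ labeled samples in both modalities. It may output any predictor that reads $x^b$.

**Theorem 4 (Minimax rate).** *For $1\le B\le\sqrt n$ and $\eta,\xi\ge0$,*
$$\inf_{\hat q}\ \sup_{\mathcal M(B,\eta,\xi)}\mathbb E\,\mathcal E(\hat q)\ \asymp\ \min\Big\{\frac B{\sqrt n},\ \xi+\frac{B^2\sqrt{1+\eta}}n\Big\},$$
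*with absolute constants. A single learner that knows only $B$ attains the upper bound. Moreover, for an absolute constant $c>0$:*

*(a) a learner that sees only $(x_i^b,y_i)$ has worst-case expected excess risk at least $cB/\sqrt n$, even on $\mathcal M(B,0,0)$;*

*(b) every learner has worst-case test distillation loss $\mathbb E\,\mathrm{KL}(p\|\hat q)\ge c\min\{1,B^2(1+\eta)/n\}$ on $\mathcal M(B,\eta,0)$.*

*All the lower bounds hold with $K=2$ and with (2) satisfied surely.*

By (a), a teacher improves the order of the worst-case risk exactly when $\xi\ll B/\sqrt n$ and $B^2(1+\eta)\ll n$. By (b), Theorem 2 is optimal at $\rho=0$ whenever $\delta\le1/2$ and $\Delta\le1$.

The next result shows that tuning the usual objective is not enough.

**Theorem 5 (A fixed mixing weight is suboptimal).** *For every large $n$, there is a binary instance in $\mathcal M(2n^{1/4},n^{1/4},10n^{-3/8})$ on which coupled KD has expected excess risk $O(n^{-3/8})$, while the gradient flows $V_\rho(t)$ of (1) started at $0$ satisfy*
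$$\mathbb E\inf_{\rho\in[0,1],\ t\ge0}\mathcal E\big(q_{V_\rho(t)}\big)\ge c\,n^{-1/4}.$$

The infimum is inside the expectation, so $\rho$ and $t$ may be chosen with knowledge of both the sample and the distribution. All proofs are in the appendices.

## 6 Conclusion and Future Work

We have determined the worst-case training loss in the theorem of Xue et al. and the minimax excess risk under a Gram-mismatch hypothesis. The loss of imitating the teacher scales as $\eta/n$, but the loss relative to the best student scales only as $\sqrt\eta/n$. Our test bounds are in expectation and treat the encoders as fixed. Our statistical lower bounds allow growing dimension and use noisy labels, so they do not impose the deterministic MVD decision rule, which (3) does not use either. Future work includes (i) trainable encoders, (ii) optimal rates under that decision rule, and (iii) an empirical study of coupled KD.

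## References

- O. Catoni. *Statistical Learning Theory and Stochastic Optimization*. Springer, 2004.
- Y. Chen et al. Non-target divergence hypothesis: Toward understanding domain gaps in cross-modal knowledge distillation. arXiv:2409.02438, 2024.
- T. Dao, G. Kamath, V. Syrgkanis, L. Mackey. Knowledge distillation as semiparametric inference. ICLR, 2021.
- R. G. Douglas. On majorization, factorization, and range inclusion of operators on Hilbert space. Proc. AMS, 1966.
- J. Duchi, E. Hazan, Y. Singer. Adaptive subgradient methods for online learning and stochastic optimization. JMLR, 2011.
- S. Gupta, J. Hoffman, J. Malik. Cross modal distillation for supervision transfer. CVPR, 2016.
- G. Hinton, O. Vinyals, J. Dean. Distilling the knowledge in a neural network. arXiv:1503.02531, 2015.
- F. Insulla, S. Huang, L. Rosasco. Towards a learning theory of representation alignment. arXiv:2502.14047, 2025.
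- D. U. Jo, D. Um. Whether to distill across modalities: An exact gain identity and a decision rule. arXiv:2612.33771, 2026.
- Y. Lei, Y. Ying. Fine-grained analysis of stability and generalization for stochastic gradient descent. ICML, 2020.
- Y. Leviathan, M. Kalman, Y. Matias. Fast inference from transformers via speculative decoding. ICML, 2023.
- D. Lopez-Paz, L. Bottou, B. Schölkopf, V. Vapnik. Unifying distillation and privileged information. ICLR, 2016.
- A. Menon, A. Rawat, S. Reddi, S. Kim, S. Kumar. A statistical perspective on distillation. ICML, 2021.
- M. Phuong, C. Lampert. Towards understanding knowledge distillation. ICML, 2019.
- M. Safaryan, A. Peste, D. Alistarh. Knowledge distillation performs partial variance reduction. arXiv:2305.17581, 2023.
- N. Srebro, K. Sridharan, A. Tewari. Smoothness, low noise and fast rates. NeurIPS, 2010.
- A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
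- M. Wei et al. SAKI: Maximal-coupling-routed teacher supervision for on-policy distillation. arXiv:2609.36601, 2026.
- A. Xie, L. Schmidt, J. Duchi. Two mathematical models of knowledge distillation. AISTATS, 2026. arXiv:2611.17230.
- R. Xie, Y. Xu, G. Sanguinetti. Information-theoretic criteria for knowledge distillation in multimodal learning. arXiv:2510.13182, 2025.
- Z. Xue, Z. Gao, S. Ren, H. Zhao. The modality focusing hypothesis: Towards understanding crossmodal knowledge distillation. ICLR, 2023. arXiv:2206.06487.
- T. K. Tran, A. D. Chu, Q. H. Pham, P. L. Nguyen, T. N. Hoang. Cross-modal knowledge distillation without paired data: Theoretical foundation and algorithm. ICML, 2026. arXiv:2606.10504.
- H. Zhou et al. Rethinking soft labels for knowledge distillation: A bias-variance tradeoff perspective. ICLR, 2021.

## A Proof of Theorem 1

The first lemma is a form of the self-bounding property of smooth losses (Srebro et al., 2010).

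**Lemma 1.** *Let $h(u)$ be a convex combination of functions $\mathrm{KL}(\mu_j\|\operatorname{softmax}u)$, where the $\mu_j$ are probability vectors. Then $h$ is convex, $\|\nabla h\|^2\le h$, and $\sqrt h$ is $\frac12$-Lipschitz.*

*Proof.* Convexity follows from that of log-sum-exp. Let $\mu$ be the corresponding combination of the $\mu_j$, and let $q=\operatorname{softmax}u$. Then $\nabla h=q-\mu$. Its positive and negative parts each have $\ell_1$ norm $\frac12\|q-\mu\|_1$. By Pinsker's inequality and convexity of KL,
$$\|q-\mu\|^2\le\tfrac12\|q-\mu\|_1^2\le\mathrm{KL}(\mu\|q)\le h(u).$$
Hence $\|\nabla\sqrt{h+c}\|\le\frac12$ for every $c>0$. Let $c\to0$. ∎

The lemma applies to (1), since $-\ln q_y=\mathrm{KL}(e_y\|q)$.

**Lemma 2.** *(i) Under (4), some $U\in\mathcal B$ satisfies $\|W\Phi^a-U\Phi^b\|_F^2\le B^2\eta$.*

*(ii) If (2) holds and the nonzero eigenvalues of $G^a$ lie in $[1/\lambda,\lambda]$, then some matrix $U$ satisfies $\|W\Phi^a-U\Phi^b\|_F^2\le B^2\min\{\lambda\eta^2,\eta,\lambda\}$.*

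*Proof.* (i) We use the factorization argument of Douglas (1966). Let $M$ be $\Phi^b$ stacked above $\sqrt\eta I$. Condition (4) says that $\|\Phi^av\|\le\|Mv\|$ for all $v$. So $Mv\mapsto\Phi^av$ is a well-defined contraction, which we extend by zero on the orthogonal complement of the range of $M$. This gives $\Phi^a=C_1\Phi^b+\sqrt\eta\,C_2$ with $\|C_1\|,\|C_2\|\le1$. Take $U=WC_1$.

(ii) Let $P$ be the orthogonal projection onto $\ker\Phi^b$. Least squares leaves the residual $W\Phi^aP$, whose squared Frobenius norm is at most $B^2\|PG^aP\|$. Clearly $\|PG^aP\|\le\lambda$. Since $G^bP=0$, we also have $\|PG^aP\|=\|P(G^a-G^b)P\|\le\eta$. Finally, $G^a\preceq\lambda(G^a)^2$ gives
$$\|PG^aP\|\le\lambda\|G^aP\|^2=\lambda\|(G^a-G^b)P\|^2\le\lambda\eta^2.\qquad∎$$

*Proof of Theorem 1.* For every $U$, convexity gives $\frac{d}{dt}\frac12\|V(t)-U\|_F^2\le F_\rho(U)-F_\rho(V(t))$. Since $F_\rho(V(t))$ is nonincreasing, integration yields
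$$F_\rho(V(t))\le F_\rho(U)+\frac{\|V(0)-U\|_F^2}{2t}.\tag{11}$$
At the teacher's logits, the $i$-th loss equals $-\rho\ln p_{i,y_i}$. By Lemma 1 and the triangle inequality in $\mathbb R^n$,
$$\sqrt{F_\rho(U)}\le\sqrt{\rho\textstyle\sum_i(-\ln p_{i,y_i})}+\tfrac12\|W\Phi^a-U\Phi^b\|_F.$$
Lemma 2 now gives (5), and (6) is the case $\rho=0$, $B^2=1/2$.

For the converse, group the samples into consecutive pairs. Define row vectors $v=n^{-1/2}(1,\dots,1)$ and $v'=n^{-1/2}(1,-1,\dots,1,-1)$. For the general features, take $d_0$ orthonormal rows that are constant on each pair and orthogonal to $v$. Let $m=\min\{\lambda\eta^2,\eta,\lambda\}$, and take the specific features to be the rows
$$Z^{sa}=c\,v+\sqrt m\,v',\qquad Z^{sb}=\lambda^{-1/2}v,\qquad c=\sqrt{(1/\lambda-m)_+}.$$
Both matrices $\Phi^u\Phi^{u\top}$ are diagonal with entries in $[1/\lambda,\lambda]$.

If $\eta\le1/\lambda$, then $m=\lambda\eta^2$. The two specific rows have squared norm $1/\lambda$, and the sine of their angle is $\lambda\eta$. Hence $\|G^a-G^b\|=\eta$. If $\eta>1/\lambda$, the two rows are orthogonal and $\|G^a-G^b\|=m\le\eta$. So (2) holds in both cases.

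Let the teacher put unit weight on its specific feature. Its logits on each pair are $(c\pm\sqrt m)/\sqrt n$, of absolute value at most $\sqrt{2\lambda/n}$. Since $\sigma'(x)=1/(4\cosh^2(x/2))\ge\frac14e^{-x^2/4}$, its two probabilities satisfy
$$p_+-p_-\ge\tfrac12\sqrt{m/n}\;e^{-\lambda/(2n)}.$$
The student predicts a single value $q$ on the pair. By Pinsker's inequality, the pair contributes at least $2(p_+-q)^2+2(p_--q)^2\ge(p_+-p_-)^2$. Summing over the $n/2$ pairs gives $me^{-\lambda/n}/8$. ∎

**Remark.** Lemma 1 of Xue et al. states that $\psi(x)$ is the largest binary KL divergence between logits at distance at most $x$. Comparing the logits $0$ and $2z$ gives $\psi(2z)\ge\ln\cosh z\ge0.43\min\{z^2,z\}$. Put $z=c'\eta$ with $c'=\lambda^{3/2}(\lambda^2+1)/2\ge\max\{\lambda,\lambda^{7/2}/2\}$. The right side of (3) is then at least $0.43\,nc'm\ge n\lambda^{7/2}\cdot m/8$, which is the factor claimed.

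## B Proof of Theorem 2

The next lemma turns the hypothesis on the sample into a statement about the population.

**Lemma 3.** *Under Assumption A, some fixed $V_0\in\mathcal B$ satisfies $\mathbb E\|W\phi^a-V_0\phi^b\|^2\le\Delta$.*

*Proof.* Let $V_0$ minimize the left side over $\mathcal B$. Put
$$e=W\phi^a-V_0\phi^b,\qquad Q=\mathbb E\|e\|^2,\qquad M=\mathbb E[e\phi^{b\top}],$$
and let $\hat Q,\hat M$ be the corresponding sample means. Optimality gives $\langle M,U-V_0\rangle\le0$ for all $U\in\mathcal B$.

On the event $A$ that (4) holds, take $U$ from Lemma 2(i). Then
$$\hat Q=\frac1n\sum_i\langle e_i,W\phi_i^a-U\phi_i^b\rangle+\langle\hat M,U-V_0\rangle\le\sqrt{\omega\eta\hat Q}+2B\|\hat M-M\|_F.$$
Consequently, for every sample,
$$Q\,\mathbf 1_A\le|\hat Q-Q|+\sqrt{\omega\eta\hat Q}+2B\|\hat M-M\|_F.$$
Since $\|e\|\le2B$ and $\|\phi^b\|\le1$, we have $\mathbb E(\hat Q-Q)^2\le4\omega Q$ and $\mathbb E\|\hat M-M\|_F^2\le Q/n$. Taking $L^2$ norms gives $Q\sqrt{1-\delta}\le(\sqrt\eta+4)\sqrt{\omega Q}$, that is, $Q\le\Delta$. ∎

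Lemmas 1 and 3 and Minkowski's inequality give
$$\sqrt{R_\rho(V_0)}\le\sqrt{\rho L(p)}+\tfrac12\sqrt\Delta,\qquad\sqrt{D_*}\le\sqrt{D(V_0)}\le\sqrt\xi+\tfrac12\sqrt\Delta.\tag{12}$$

*Proof of Theorem 2.* We use on-average stability, in the manner of Lei & Ying (2020). Draw one more sample, with loss $\ell_0$, and let $\tilde V$ be the flow of $F_\rho+\ell_0$ from $0$. Monotonicity of $\nabla F_\rho$ and Lemma 1 give
$$\tfrac{d}{dt}\tfrac12\|\tilde V-V\|_F^2\le\sqrt{\ell_0(\tilde V)}\,\|\tilde V-V\|_F.$$
Hence $\|\tilde V(1)-V(1)\|_F\le\int_0^1\sqrt{\ell_0(\tilde V(t))}\,dt$. By Lemma 1 again,
$$\sqrt{\ell_0(V(1))}\le\sqrt{\ell_0(\tilde V(1))}+\frac12\int_0^1\sqrt{\ell_0(\tilde V(t))}\,dt.\tag{13}$$
The flow $\tilde V$ is symmetric in its $n+1$ samples. Applying (11) to it with $U=V_0$ therefore gives $\mathbb E\,\ell_0(\tilde V(t))\le R_\rho(V_0)+\omega/(2t)$. Take $L^2$ norms in (13), then use (12) and $\omega\le\Delta/16$:
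$$\sqrt{\mathbb E R_\rho(V(1))}\le\tfrac32\sqrt{R_\rho(V_0)}+\sqrt{2\omega}\le1.5\sqrt{\rho L(p)}+1.11\sqrt\Delta.$$
Cauchy–Schwarz proves the first claim, since $1.5^2+1.11^2<4$.

A misclassified point has $q_y\le1/2$. If also $p_y\ge3/4$, then both $-\ln q_y$ and $\mathrm{KL}(p\|q)$ are at least $1/8$. By Markov's inequality, the expected error is at most $L(p)/\ln(4/3)+8\,\mathbb ER_\rho(V(1))\le36(L(p)+\Delta)$. ∎

**Remark.** For $\eta>0$ and $n\ge2$, no such bound on the test loss holds at $t=\infty$. Take $\rho=0$ and a small constant feature $\phi^a$, so that (4) holds and the teacher's binary logit is a constant $c>0$. Let $\phi^b=\varepsilon$ with probability $1-1/n$, and $\phi^b=1$ otherwise. With probability at least $1/4$, only $\varepsilon$ is observed and the student's weight tends to $c/\varepsilon$. Its test loss is unbounded as $\varepsilon\to0$.

## C Proof of Theorem 3

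The following lemma is the main step. Part (i) says that $g$ can replace the supervised gradient at an additive cost equal to the teacher's error, against every comparator. Part (ii) says that $g$ is small when both models are close to $\pi$, however noisy the label is.

**Lemma 4.** *Let $q=\operatorname{softmax}u$ and $q'=\operatorname{softmax}u'$. Let $p$ be a positive probability vector, $y\sim\pi$, and $g=g(p,q,y)$. Then*

*(i) $\mathrm{KL}(\pi\|q)-\mathrm{KL}(\pi\|q')\le\langle\mathbb Eg,u-u'\rangle+\mathrm{KL}(\pi\|p)$;*

*(ii) $\|g\|^2\le2\rho_y^2$, and $\sqrt{\mathbb E\rho_y^2}\le3\sqrt{\mathrm{KL}(\pi\|p)}+2\sqrt{\mathrm{KL}(\pi\|q)}$.*

*Proof.* Let $T$ be the Markov kernel with rows $T_k=(1-\rho_k)e_k+\rho_kr$. Since $\|(p-q)_+\|_1=\|(q-p)_+\|_1$,
$$pT=\min(p,q)+\|(p-q)_+\|_1\,r=q.$$
Also $g=T_y-e_y$, so $\mathbb Eg=\pi T-\pi$. The entries of this vector sum to zero, and therefore
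$$\begin{aligned}\langle\mathbb Eg,u-u'\rangle&=\langle\pi T-\pi,\ \ln q-\ln q'\rangle\\&=\mathrm{KL}(\pi\|q)-\mathrm{KL}(\pi\|q')+\mathrm{KL}(\pi T\|q')-\mathrm{KL}(\pi T\|q).\end{aligned}$$
The third term is nonnegative. By data processing, $\mathrm{KL}(\pi T\|q)=\mathrm{KL}(\pi T\|pT)\le\mathrm{KL}(\pi\|p)$. This proves (i).

The first claim of (ii) follows from $\|r-e_y\|^2\le2$. For the second, note that $0\le\rho_k\le1$ and
$$\sqrt{p_k}\,\rho_k=\frac{(p_k-q_k)_+}{\sqrt{p_k}}\le2\,|\sqrt{p_k}-\sqrt{q_k}|.$$
With square roots of vectors taken entrywise, the triangle inequality gives
$$\sqrt{\textstyle\sum_k\pi_k\rho_k^2}\le\|\sqrt\pi-\sqrt p\|+2\|\sqrt p-\sqrt q\|\le3\|\sqrt\pi-\sqrt p\|+2\|\sqrt\pi-\sqrt q\|.$$
Conclude with the standard inequality $\|\sqrt\mu-\sqrt{\mu'}\|^2\le\mathrm{KL}(\mu\|\mu')$. ∎

*Proof of Theorem 3.* Let $V_*$ minimize $D$ on $\mathcal B$, and put $h_i=\sqrt2B/\sqrt{S_i}$. Steps with $S_i=0$ contribute nothing below. Projection is nonexpansive, so
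$$\langle g_i,(V_i-V_*)\phi_i^b\rangle\le\frac{\|V_i-V_*\|_F^2-\|V_{i+1}-V_*\|_F^2}{2h_i}+\frac{h_i}2\|g_i\|^2.$$
The $h_i$ are nonincreasing, $\mathcal B$ has diameter $2B$, and $\sum_i\|g_i\|^2/\sqrt{S_i}\le2\sqrt{S_n}$. Summing gives
$$\sum_i\langle g_i,(V_i-V_*)\phi_i^b\rangle\le\frac{2B^2}{h_n}+\sqrt2B\sqrt{S_n}=2\sqrt2B\sqrt{S_n}.\tag{14}$$

Put $X=\frac1n\sum_i\mathbb ED(V_i)-D_*\ge0$. The iterate $V_i$ is independent of sample $i$. We apply Lemma 4 conditionally on the past and on $(x_i^a,x_i^b)$. Part (ii) and Minkowski's inequality give
$$\sqrt{\mathbb ES_n/(2n)}\le3\sqrt\xi+2\sqrt{D_*+X}.$$
Part (i), (14) and Jensen's inequality then give
$$X\le\xi+4\sqrt\omega\,\big(3\sqrt\xi+2\sqrt{D_*}+2\sqrt X\big).$$
Since $8\sqrt{\omega X}\le X/2+32\omega$, the quantity $X$ is at most the right side of (9). Convexity gives $\mathbb E\,\mathcal E(q_{\bar V})\le X$, which proves (9).

Under Assumption A, substitute (12) and use $40\sqrt{\omega\xi}\le10\xi+40\omega$:
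$$X\le2\xi+40\sqrt{\omega\xi}+8\sqrt{\omega\Delta}+64\omega\le12\xi+104\omega+\frac{8\omega(\sqrt\eta+4)}{\sqrt{1-\delta}}.$$
This is at most the right side of (10). ∎

## D Proof of Theorem 4

**Upper bound.** Run (8) a second time with the supervised gradients $g_i=q_{V_i}(x_i^b)-e_{y_i}$. Then $S_n\le2n$. By (14) and convexity, the average expected excess risk of these iterates is at most $4\sqrt\omega$. For the coupled run, this average is the quantity $X$ of Appendix C.

We combine the runs by a progressive mixture (see Catoni, 2004). Let $q_i^{(1)},q_i^{(2)}$ be their predictors before sample $i$. Let $\tilde q_i$ be the mixture with weights proportional to $\prod_{j<i}q_j^{(k)}(y_j\mid x_j^b)$ for $k=1,2$. Telescoping gives
$$\prod_i\tilde q_i(y_i\mid x_i^b)=\frac12\sum_{k=1,2}\prod_iq_i^{(k)}(y_i\mid x_i^b).$$
So the cumulative loss of the mixture exceeds that of either run by at most $\ln2$. Taking expectations and using convexity, $\hat q=\frac1n\sum_i\tilde q_i$ satisfies
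$$\mathbb E\,\mathcal E(\hat q)\le\min\{4\sqrt\omega,X\}+\frac{\ln2}{n}.$$
This has the claimed order because $1/n\le\omega\le\sqrt\omega$.

**Lower bounds.** We use Assouad's method (see Tsybakov, 2009), with $K=2$ and $x^u=\phi^u$. For $0\le\theta\le1/2$,
$$\ln\tfrac{1+\theta}{1-\theta}\le3\theta,\qquad\mathrm{KL}\big(\mathrm{Ber}(\tfrac{1+\theta}2)\,\|\,\mathrm{Ber}(\tfrac{1-\theta}2)\big)=\theta\ln\tfrac{1+\theta}{1-\theta}\le3\theta^2.\tag{15}$$

**Lemma 5.** *Consider instances indexed by $\nu\in\{\pm1\}^d$, in which $J$ is uniform on $\{1,\dots,d\}$, $\phi^b=e_J/2$, and $\Pr(y=1\mid J)=(1+\nu_J\theta)/2$. Suppose that $0<\theta\le1/2$ and $18d\theta^2\le B^2$. Suppose also that flipping one sign changes the law of the learner's input by at most $1/2$ in total variation. Then every learner has $\mathbb E\,\mathcal E\ge\theta^2/4$ for some $\nu$.*

*Proof.* The Bayes predictor from $x^b$ has binary weights $w_j=2\nu_j\ln\frac{1+\theta}{1-\theta}$. By (15), $\|w\|^2/2\le18d\theta^2$, so it lies in $\mathcal B$. Write the learner's prediction at $j$ as $(1+\hat\theta_j)/2$. Pinsker's inequality gives $\mathcal E\ge\frac1{2d}\sum_j(\hat\theta_j-\nu_j\theta)^2$. We have $(z-\theta)^2+(z+\theta)^2\ge2\theta^2$ for all $z$, and neighboring laws have overlap at least $1/2$. So each summand has mean at least $\theta^2/2$ when $\nu$ is uniform. ∎

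By Pinsker's inequality, the total variation condition holds whenever neighboring laws have KL divergence at most $1/2$. We construct three families. In each, $W$ does not depend on $\nu$.

*Family I: teacher error.* Assume $\xi>0$. Put $m=\min\{\sqrt\omega,\xi\}$, $\theta^2=m/36$ and $d=\lceil nm\rceil$. Take $\phi^a=\phi^b$ and $W=0$. Then $G^a=G^b$, and the teacher error is at most $\theta^2\le\xi$. Also $18d\theta^2\le(nm^2+m)/2\le B^2$. Neighboring laws have KL divergence at most $3n\theta^2/d\le1/12$. Lemma 5 gives the lower bound $\min\{\sqrt\omega,\xi\}/144$.

*Family II: modality mismatch.* Assume $\eta\ge1$. Put
$$\tau=\min\{1,\sqrt{\omega\eta}\}\ge\sqrt\omega,\qquad\kappa^2=\frac{\sqrt\omega}{6\tau},\qquad d=\Big\lceil\frac{n\sqrt\omega}\tau\Big\rceil\le\frac{2n\sqrt\omega}\tau.$$
Draw a sign $S$ with $\Pr(S=1\mid J)=(1+\nu_J\kappa)/2$, and set $\phi^a=(\tau S/(2B),\phi^b)$. Then $\|\phi^a\|\le1$ and $\|G^a-G^b\|=\tau^2/(4\omega)\le\eta$.

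The teacher puts weight $B$ on the first coordinate, so its binary logit is $\tau S/2$. Draw $y$ from the teacher, so that the teacher error is zero. Then $\theta=\kappa\tanh(\tau/4)\in[\kappa\tau/5,\kappa\tau/4]$, and $18d\theta^2\le\frac38B^2$.

Given $(J,S)$, the law of a sample does not depend on $\nu$. By (15), neighboring laws have KL divergence at most $3n\kappa^2/d\le1/2$. Lemma 5 gives the lower bound
$$\frac{\tau\sqrt\omega}{600}=\frac{\min\{\sqrt\omega,\ \omega\sqrt\eta\}}{600}.$$

*Family III: unseen inputs.* Put $d=2n$ and $\phi^a=\nu_Je_J/2$, so that $G^a=G^b$. Give the teacher the weight $\sqrt\omega/2$ on every coordinate, so that $\|W\|_F=B/2$. Draw $y$ from the teacher. Then $\theta=\tanh(\sqrt\omega/8)\in[\sqrt\omega/10,\sqrt\omega/8]$ and $18d\theta^2\le B^2$. Flipping $\nu_j$ matters only if $j$ is observed, which has probability at most $1/2$. Lemma 5 gives the lower bound $\omega/400$.

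The claimed rate is at most $\min\{\sqrt\omega,\xi\}+\min\{\sqrt\omega,\omega\sqrt\eta\}+\omega$. When $\eta<1$, the middle term is at most $\omega$. The three families therefore prove the main lower bound.

For (a), use the law of $(x^b,y)$ from Family I with $m=\sqrt\omega$. Replace the teacher's features by $\phi^a=\nu_Je_J/2$ and all its weights by $2\ln\frac{1+\theta}{1-\theta}$. This teacher is exact, has norm at most $B$, and satisfies $G^a=G^b$. The learner does not see $\phi^a$, so Lemma 5 still gives $\sqrt\omega/144$.

For (b), the distillation loss in Family III equals the excess risk, which gives $\omega/400$. For $\eta\ge1$, use Family II with $S$ uniform and independent of $J$. By Pinsker's inequality, every predictor has distillation loss at least $\frac12\tanh^2(\tau/4)\ge\min\{1,\omega\eta\}/50$. ∎

## E Proof of Theorem 5

The instance has one coordinate on which a small $\rho$ inherits the teacher's bias, and many coordinates on which a large $\rho$ suffers from label noise. Put
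$$\kappa=n^{-1/8},\quad b=\kappa^{-2},\quad d=\lceil\kappa^{-6}\rceil,\quad\zeta=10\kappa^3,\quad M=\ln\tfrac{1-\zeta}\zeta.$$
Throughout, $n$ is large. In particular, $\zeta\le1/2$, $0\le M\le b$, and $\sigma'\ge1/5$ on $[0,\kappa]$.

**The instance.** Let $x^u=\phi^u$ and $\phi^a=(z,\phi^b)$. There are three equally likely types of sample.

| Type | $\phi^b$ | $z$ | Teacher logit | $\Pr(y=1)$ |
|---|---|---|---|---|
| 1 | $e_0$ | $0$ | $M$ | $1$ |
| 2 | $\kappa^3e_0$ | $\kappa^3$ | $\kappa$ | $\sigma(\kappa)$ |
| 3 | $e_J$, with $J$ uniform on $\{1,\dots,d\}$ | $0$ | $\kappa$ | $\sigma(\kappa)$ |

The teacher has weight $b-M$ on $z$, weight $M$ on $e_0$, and weight $\kappa$ on every other coordinate. Its weight vector has squared norm at most $3b^2$, so $B=2b$ is admissible. Moreover, $\|G^a-G^b\|\le n\kappa^6=n^{1/4}$ surely, and $\xi=-\frac13\ln(1-\zeta)\le\zeta$. The instance thus lies in the stated class, and (10) gives coupled KD the excess risk $O(n^{-3/8})$.

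The student with weights $(b,\kappa,\dots,\kappa)$ lies in $\mathcal B$ and is exact on types 2 and 3. Hence $D_*\le e^{-b}$.

In the binary weights $w$, the objective separates as $\sum_{j=0}^df_j(w_j)$, and the flow is $\dot w_j=-2f_j'(w_j)$ with $w_j(0)=0$. If $f_j'(s)\ge0$ for some $s\ge0$, then $w_j(t)\le s$ for all $t$.

**The case $\rho\le1/2$.** Let $n_1$ count the samples of type 1. On the event $n_1\ge n/4$,
$$f_0'(b/2)\ge n_1\big(\zeta/2-e^{-b/2}\big)-n\kappa^3>0.$$
So the student's logit on type 2 never exceeds $\kappa^3b/2=\kappa/2$. By Pinsker's inequality, at all times,
$$D\ge\tfrac23\big(\sigma(\kappa)-\sigma(\kappa/2)\big)^2\ge\kappa^2/150.$$

**The case $\rho\ge1/2$.** Put $\mu=\sigma(\kappa)-1/2\ge\kappa/5$. For $j\ge1$, let $N_j$ count the samples with $\phi^b=e_j$, and let $Y_j$ be the sum of $y_i-1/2$ over them. Call $j$ *bad* if $Y_j\le-N_j\mu$. This event does not depend on $\rho$. For bad $j$,
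$$f_j'(0)=-\rho Y_j-(1-\rho)N_j\mu\ge(2\rho-1)N_j\mu\ge0,$$
so $w_j(t)\le0$ for all $t$. If $\chi$ is the fraction of bad coordinates, Pinsker's inequality gives $D\ge\frac23\mu^2\chi\ge\chi\kappa^2/150$ at all times.

It remains to bound $\mathbb E\chi$. We have $\kappa^2N_j\to1/3$ in probability and $\mu/\kappa\to1/4$. Given $N_j$, the variable $Y_j$ is a sum of bounded i.i.d. terms with mean $\mu$ and variance tending to $1/4$. The standardized threshold for being bad therefore tends to $-1/\sqrt3$. By the Berry–Esseen theorem,
$$\mathbb E\chi=\Pr(j\text{ is bad})\to\Pr\big(\mathcal N(0,1)\le-1/\sqrt3\big)>1/4.$$

**Conclusion.** Since $\chi\le1$, the two cases together give
$$\inf_{\rho,t}\mathcal E\big(q_{V_\rho(t)}\big)\ge\frac{\kappa^2}{150}\big(\chi-\mathbf 1\{n_1<n/4\}\big)-e^{-b}.$$
Take expectations. As $\Pr(n_1<n/4)\to0$ and $e^{-b}=o(\kappa^2)$, the result is at least $c\kappa^2=cn^{-1/4}$ for large $n$. ∎
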